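# The price of avoiding trivial solutions in listwise top ranking

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a query and $n$ items with binary labels, the listwise top ranking problem is to place as many positives as possible above the first negative. The fraction so placed is known as the PTop. In this paper, we show that most losses used for this problem can fail completely, even with infinite data. For any loss of rank $\exp(o(\sqrt n))$, convex or not, there is a distribution where some ranking has PTop close to one, but minimising the loss gives PTop close to zero. This covers all pointwise and pairwise losses, as well as exact optimisation of the AUC, NDCG and average precision. The exponent $\sqrt n$ is optimal. We then construct a convex loss which avoids this failure, uses one score per item, and is evaluated by sorting. On every distribution, its minimisers have PTop risk within a constant factor of the best possible.

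**Keywords** Learning to rank, positives at the top, surrogate losses, approximate rank

## 1 Listwise (top) ranking problems

In listwise ranking, each query comes with a list of items, of which a random subset is relevant. The goal is to score the items so that the relevant ones come first. Users seldom read far, and so one often evaluates only the *head* of each list. A stringent measure of this kind is the fraction of positives at the top (PTop), which counts the positives that precede every negative (Rudin, 2009; Agarwal, 2011; Li et al, 2014).

Menon (2019) asked whether optimising the PTop can be guaranteed to improve on optimising the area under the ROC curve (AUC). He studied Bayes-optimal scorers in the bipartite setting, where labelled instances are pooled into one list. He found that under noise, PTop surrogates are minimised by a constant scorer. He proposed a rectification, RectTop, and called for further top ranking risks without trivial solutions.

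In the pooled setting, sorting by the class-probability maximises the entire ROC curve. An unrestricted scorer thus gains nothing from a top-heavy loss. Matters are less clear for lists, where the labels of different items may be dependent. Here, one would like at least the following guarantee: *if some ranking is nearly perfect at the top, then minimising the loss yields a ranking that is not worthless at the top*. Which losses have this property?

In this paper, we show that the property is very demanding. Most ranking losses are sums of polynomially many terms, each the product of a function of the scores and a function of the labels. We prove that such a sum needs exponentially many terms. The usual PTop surrogates are not short sums, but they fail too. Nonetheless, a simple convex loss has a much stronger property than the one we asked for.

Our two main contributions are as follows.

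**C1**: we show that the least rank of a loss that avoids trivial solutions is $\exp(\Theta(\sqrt n))$. If $t-1$ false positives are forgiven, it is $\exp(\Theta(\sqrt{n/t}))$, up to a factor of $n^2$ (Propositions 1, 2).

**C2**: we propose a convex loss, LadderTop, for which the PTop risk of any scorer is at most $16$ times the optimum, plus $36$ times its surrogate regret (Proposition 4).

Together, these answer Menon's question affirmatively for lists, with essentially the largest possible gap (Corollary 1).

## 2 Background and notation

Table 1 collects the main symbols.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $y$, $k$ | Set of positives, its size | $q$ | Label distribution |
| $u$ | Vector of scores | $\ell$, $R_{\rm ptop}$ | PTop loss, risk |
| $\mathrm{Rec}_t$ | Recall above the $t$th negative | $L$, $R_L$ | Surrogate loss, risk |

**Table 1** Notation.

**Labels and scorers.** The items are $[n]=\{1,\dots,n\}$. A *label* is a nonempty proper subset $y\subset[n]$ of positives, and we always write $k=|y|$. Let $\mathcal Y$ be the set of labels. A scorer maps each query to a vector $u\in\mathbb R^n$. A *ranking* is such a vector without ties.

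As the scorer is unrestricted, each query can be analysed separately. We thus fix a query, and denote by $q$ the distribution of its label $\mathsf Y$.

**Top ranking measures.** For an integer $t\ge1$, let

$$\mathrm{Rec}_t(u,y)\doteq\frac1k\,\Big|\big\{i\in y:\ \text{fewer than } t \text{ items } j\notin y \text{ have } u_j\ge u_i\big\}\Big|.$$

The PTop is $\mathrm{Rec}_1$. The normalised partial AUC over the top $t$ negatives is the average of $\mathrm{Rec}_1,\dots,\mathrm{Rec}_t$, and so is at most $\mathrm{Rec}_t$. Define

$$\ell\doteq1-\mathrm{Rec}_1,\qquad R_{\rm ptop}(u;q)\doteq\mathbb E_{\mathsf Y\sim q}\,\ell(u,\mathsf Y),\qquad R^*_{\rm ptop}(q)\doteq\min_u R_{\rm ptop}(u;q).$$

Ties count as errors, so the minimum is attained by a ranking.

**Losses and their rank.** A *loss* is any $L\colon\mathcal U\times\mathcal Y\to\mathbb R$, where $\mathcal U$ is an arbitrary set of predictions. Its risk is $R_L(u;q)\doteq\mathbb E_{\mathsf Y\sim q}L(u,\mathsf Y)$, and the minimisers of the risk are *Bayes-optimal*. Its *rank* is

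$$\operatorname{rank}(L)\doteq\dim\operatorname{span}\{L(u,\cdot):u\in\mathcal U\}.$$

Equivalently, this is the least $D$ for which one can write $L(u,y)=\sum_{a=1}^D\alpha_a(u)\beta_a(y)$.

An *$L$-based method* is any map, possibly randomised, from the function $R_L(\cdot\,;q)$ to a ranking. For example, one may sort a Bayes-optimal prediction, using any rule to break ties. One may also regularise the risk, stop gradient descent early, or apply a decoder of unbounded complexity.

## 3 The risk of trivial solutions for low-rank losses

We begin by showing that no loss of moderate rank has the guarantee sought in §1.

### 3.1 Low rank forces trivial solutions

**Proposition 1** *There is an absolute constant $c>0$ for which the following holds. Pick any $\epsilon\in(0,1)$, $t\in[n]$, and loss $L$ with*

$$\operatorname{rank}(L)+1\le c\,\epsilon\,\exp\!\big(c\,\epsilon^4\sqrt{n/t}\big).\tag{1}$$

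*Then, for any $L$-based method, there is a distribution $q$ on which its output $\hat\sigma$ satisfies*

$$\mathbb E\,\mathrm{Rec}_t(\hat\sigma,\mathsf Y)\le\epsilon,\qquad\text{although}\qquad R^*_{\rm ptop}(q)\le\epsilon .$$

*Further, every item is negative with nonzero probability under $q$.*

Thus, on average, the best ranking retrieves a $1-\epsilon$ fraction of the positives before its *first* mistake. The learned ranking retrieves at most an $\epsilon$ fraction before its *$t$th* mistake. This is the sense in which we call it trivial.

*Example 1* Pointwise losses, the softmax cross-entropy, NDCG and precision at a fixed cutoff have rank $O(n)$. The AUC, the average precision, and all pairwise losses $\sum_{i,j}a_{ij}(y)\phi(u_i-u_j)$ have rank $O(n^2)$, whatever the weights $a_{ij}$ and the function $\phi$. All of these admit trivial solutions.

*Example 2* For integer $p$, the $p$-norm push loss of Rudin (2009) is

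$$\frac1{n-k}\sum_{j\notin y}\Big(\frac1k\sum_{i\in y}\phi(u_i-u_j)\Big)^p .$$

Expanding the power shows that its rank is at most $n^{p+1}$. It thus admits trivial solutions unless $p=\Omega(\sqrt n/\log n)$.

*Example 3* Applied to a list, RectTop is a pointwise loss with the constraint that negatives have non-positive scores. For the distribution in Proposition 1, the constraint is just $\mathcal U=(-\infty,0]^n$. On this set, the rank is at most $2n$. The rectification therefore does not prevent trivial solutions for lists.

### 3.2 The exponent is optimal

The dependence on $\sqrt{n/t}$ in Equation 1 cannot be improved.

**Proposition 2** *There is an absolute constant $C$ for which the following holds. For any $\epsilon\in(0,1)$ and $t\in[n]$, there is a convex loss $L$ with*

$$\operatorname{rank}(L)\le n^2\exp\!\big(C\log^{3/2}(2/\epsilon)\sqrt{n/t}\big),$$

*and an $L$-based method whose output satisfies $\mathbb E\,\mathrm{Rec}_t(\hat\sigma,\mathsf Y)\ge1-R^*_{\rm ptop}(q)-\epsilon$ for every $q$.*

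For fixed $\epsilon$, the two propositions determine how sharply a loss of polynomial rank can focus on the head of the list. It can avoid trivial solutions with a budget of order $n/\log^2n$ false positives, but not with a budget of smaller order.

### 3.3 A maximum alone does not suffice

The usual PTop surrogate escapes Proposition 1 by taking a maximum over the negatives:

$$L_\phi(u,y)\doteq\frac1k\sum_{i\in y}\phi\Big(u_i-\max_{j\notin y}u_j\Big).$$

However, the collapse found by Menon (2019) recurs for lists, and it does so even when a nearly perfect ranking exists.

**Proposition 3** *For any $n\ge5$, there is a $q$ with $R^*_{\rm ptop}(q)\le2/\log_2n$ such that, for every convex non-increasing $\phi\colon\mathbb R\to\mathbb R$, the constant scorer is Bayes-optimal for $L_\phi$.*

### 3.4 Discussion of results

Three comparisons with earlier work are in order.

First, existing impossibility results for ranking surrogates mostly concern *exact* calibration (Duchi et al, 2010; Calauzènes et al, 2012; Ramaswamy and Agarwal, 2016). Such obstacles may vanish once a small error is tolerated. For example, the Jaccard measure needs exponentially many outputs for exact calibration, but polynomially many for approximate calibration (Zhang, 2026). Proposition 1 persists for any tolerance below one. It restricts the rank of a loss, rather than its number of outputs, and we exploit this difference in §4.

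Second, Rudin and Wang (2018) and Adam et al (2020) exhibit failures of convex surrogates over linear scorers. The failure here is due to neither convexity nor a restricted scorer. The risk function itself lacks the information needed to find the head of the list.

Third, the exponent $\sqrt n$ comes from the approximate degree of the OR function (Nisan and Szegedy, 1994), in the dual form of Bogdanov et al (2016). Our spectral estimate is a variant of the pattern matrix method (Sherstov, 2011), which yields the approximate rank bound for set disjointness of Razborov (2003). Feldman et al (2017) used related statistical query bounds against convex relaxations.

An approximate rank bound shows that a low-rank loss cannot approximate the *values* of the PTop. Two further steps are needed here. We amplify the gap so that the *decisions* are worthless. We also make two risk functions agree exactly, so that no assumption on the scale or regularity of $L$ is required.

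## 4 LadderTop: a convex loss without trivial solutions

A loss of exponential rank need not be expensive. We now give one that has $n$ outputs and is decoded by sorting.

### 4.1 The LadderTop loss

Like RectTop, our loss separates the positives from the negatives by an anchor. The anchor now depends on the label: it is placed at $-k$. Call $u_i+k$ the *height* of item $i$. With $[v]_+\doteq\max(v,0)$, the *LadderTop* loss is

$$L_{\rm lad}(u,y)\doteq\frac1k\max_{A\subseteq y}\left\{\frac{|A|(|A|+1)}6-\sum_{i\in A}(u_i+k)\right\}+\frac1k\Big[\max_{j\notin y}u_j+k\Big]_+^2 .\tag{2}$$

This is convex in $u$. It is non-negative, since $A$ may be empty. We write $R_{\rm lad}$ for its risk.

The first term asks that, for each $m$, the $m$ lowest positives be on average as high as the ladder $\frac13,\frac23,\dots,\frac m3$. Consequently, a negative that outranks many positives must either be very high, or leave the ladder violated. The second term pushes the top negative down with a force proportional to its height.

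*Example 4* Suppose one ranking is perfect for every label in the support of $q$. Score its items $0,-1,-2,\dots$ in order. For each label, the positives have heights $k,\dots,1$ and the negatives have height at most $0$. The loss is thus zero. Conversely, zero loss forces every positive to be at least $1/3$ above every negative.

### 4.2 A regret bound for the PTop

A standard analysis would compare a scorer with the scores that encode the best ranking. This fails here, since one misplaced item may give those scores a large surrogate loss. Instead, we move every score a *bounded distance* towards its target.

**Lemma 1** *Pick any $u\in\mathbb R^n$ and ranking $\sigma$. Let $w_i$ be minus the number of items that $\sigma$ ranks above $i$. Let $u_i'$ be the point of $[u_i-\frac1{12},u_i+\frac1{12}]$ closest to $w_i$. Then, for every $y\in\mathcal Y$,*

$$\ell(u,y)\le16\,\ell(\sigma,y)+36\,\big(L_{\rm lad}(u,y)-L_{\rm lad}(u',y)\big).$$

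Since $u'$ does not depend on $y$, we may take expectations.

**Proposition 4** *For any $n\ge2$, distribution $q$, and $u\in\mathbb R^n$,*

$$R_{\rm ptop}(u;q)\le16\,R^*_{\rm ptop}(q)+36\,\Big(R_{\rm lad}(u;q)-\inf_{v\in\mathbb R^n}R_{\rm lad}(v;q)\Big).$$

The constants do not depend on the length of the list or the number of positives. As the bound is linear, it also holds after averaging over queries. Combining it with Proposition 1 gives the promised separation.

**Corollary 1** *Let $n$ be sufficiently large. Pick any loss $L$ of rank at most $\exp(n^{1/4})$, such as the AUC loss, and any $L$-based method. There is a distribution on which this method has expected PTop at most $n^{-1/20}$, while every Bayes-optimal LadderTop scorer has expected PTop at least $1-16n^{-1/20}$.*

### 4.3 Discussion of results

First, Proposition 4 is informative when $R^*_{\rm ptop}<1/16$. We do not claim that $16$ is optimal. However, no convex, permutation-invariant loss on $\mathbb R^n$ achieves a factor below $2$. To see this, let $n$ be even, and let $q$ be uniform on a set of size $n/2$ and its complement. Then $R^*_{\rm ptop}(q)=1/2$. Averaging any $u$ over the symmetries of $q$ gives a constant scorer with no larger surrogate risk, and this scorer has PTop risk $1$.

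Second, the constraints relaxed by the ladder have the form of Queyranne's (1993) inequalities for completion times. Using these to convert fractional positions into a ranking is familiar from scheduling (Hall et al, 1997). Maxima over subsets of items also appear in the precision surrogates of Kar et al (2015). The moving anchor and the bounded step are what let one score vector serve labels of every size.

Third, like other Bayes-optimal analyses, ours presumes a rich class of scorers. It does not give a guarantee relative to the best scorer in a restricted class, which need not contain $u'$.

## 5 Optimising the LadderTop risk

Among sets of size $m$, the maximum in Equation 2 is attained by the $m$ lowest scoring positives. The loss and a subgradient are thus computed in $O(n+k\log k)$ time, by one sort and a running sum. Standard convex optimisation then gives a finite sample guarantee.

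**Proposition 5** *Run projected stochastic subgradient descent for $L_{\rm lad}$ on $[-n,0]^n$, using $N$ independent labels from $q$ and step size $n^{3/2}/(3\sqrt N)$. The average iterate $\hat u$ satisfies*

$$\mathbb E\,R_{\rm ptop}(\hat u;q)\le16\,R^*_{\rm ptop}(q)+108\,n^{3/2}/\sqrt N .$$

Hence, on the distribution of Corollary 1, LadderTop with polynomially many labels outperforms the low-rank method with infinitely many.

## 6 Conclusion and future work

We showed that avoiding trivial solutions at the head of a list requires a loss of rank $\exp(\Theta(\sqrt n))$. This excludes pointwise and pairwise losses, and even exact optimisation of the most common ranking measures. A convex loss with two maxima and a moving anchor nonetheless approximates the optimal PTop risk to within a constant factor.

Several questions remain. The best factor for a symmetric convex loss with one score per item lies between $2$ and $16$. It would be useful to have a loss that competes with the best partial AUC, rather than the best PTop. Finally, our study is purely theoretical, and the behaviour of LadderTop on real data remains to be examined.

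## References

Aaronson S, Ambainis A (2005) Quantum search of spatial regions. Theory of Computing 1

Adam L, Mácha V, Šmídl V, Pevný T (2020) General framework for binary classification on top samples. arXiv:2002.10923

Agarwal S (2011) The infinite push: A new support vector ranking algorithm that directly optimizes accuracy at the absolute top of the list. In: SDM

Bogdanov A, Ishai Y, Viola E, Williamson C (2016) Bounded indistinguishability and the complexity of recovering secrets. In: CRYPTO

Buhrman H, de Wolf R (2001) Communication complexity lower bounds by polynomials. In: CCC

Calauzènes C, Usunier N, Gallinari P (2012) On the (non-)existence of convex, calibrated surrogate losses for ranking. In: NIPS

Duchi JC, Mackey L, Jordan MI (2010) On the consistency of ranking algorithms. In: ICML

Feldman V, Guzmán C, Vempala S (2017) Statistical query algorithms for mean vector estimation and stochastic convex optimization. In: SODA

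Hall LA, Schulz AS, Shmoys DB, Wein J (1997) Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. Mathematics of Operations Research 22

Kar P, Narasimhan H, Jain P (2015) Surrogate functions for maximizing precision at the top. In: ICML

Li N, Jin R, Zhou ZH (2014) Top rank optimization in linear time. In: NIPS

Menon AK (2019) The risk of trivial solutions in bipartite top ranking. Machine Learning 108

Nisan N, Szegedy M (1994) On the degree of Boolean functions as real polynomials. Computational Complexity 4

Queyranne M (1993) Structure of a simple scheduling polyhedron. Mathematical Programming 58

Ramaswamy HG, Agarwal S (2016) Convex calibration dimension for multiclass loss matrices. Journal of Machine Learning Research 17

Ramaswamy HG, Agarwal S, Tewari A (2013) Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. In: NIPS

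Razborov AA (2003) Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics 67

Rudin C (2009) The p-norm push: A simple convex ranking algorithm that concentrates at the top of the list. Journal of Machine Learning Research 10

Rudin C, Wang Y (2018) Direct learning to rank and rerank. In: AISTATS

Shalev-Shwartz S, Ben-David S (2014) Understanding Machine Learning. Cambridge University Press

Sherstov AA (2011) The pattern matrix method. SIAM Journal on Computing 40

Zhang M (2026) Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549

## A Proofs of results in the main body

We need the following known fact (Nisan and Szegedy, 1994; Bogdanov et al, 2016). We include a proof to fix the constants.

**Lemma 2** *Pick $\delta\in(0,1)$ and integers $m\ge1$, $d\ge0$ with $d^2<\delta m/3$. There are exchangeable distributions $\mu_0,\mu_1$ on $\{0,1\}^m$ with the same marginals on every set of at most $d$ coordinates, such that $\mu_0(\mathbf 0)\ge1-\delta$ and $\mu_1(\mathbf 0)=0$.*

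*Proof* Let $\Delta$ be the uniform distance, on $\{0,\dots,m\}$, from the indicator of $0$ to the polynomials of degree at most $d$.

Suppose $\Delta<(1-\delta)/2$, and let $P$ attain this distance. Then $P(0)-P(1)>\delta$, so $M\doteq\max_{[0,m]}|P'|>\delta$. Also, $|P-\frac12|\le1$ at the integers, and so $|P-\frac12|\le1+M/2$ on $[0,m]$. Markov's inequality for polynomials gives $M\le(2d^2/m)(1+M/2)$. Thus $d^2\ge mM/(2+M)>\delta m/3$, a contradiction.

By duality, there is therefore a $\psi\colon\{0,\dots,m\}\to\mathbb R$ that is orthogonal to all polynomials of degree at most $d$, with $\sum_j|\psi(j)|=1$ and $\psi(0)\ge(1-\delta)/2$. Then $2[\psi]_+$ and $2[-\psi]_+$ are probability distributions with the same first $d$ moments.

Define $\mu_0$ and $\mu_1$ by drawing a Hamming weight from these respective distributions, and then a uniform string of that weight. The probability that $j$ given coordinates all equal one is the expectation of a degree $j$ polynomial in the weight. By inclusion–exclusion, the required marginals agree. ∎

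### Proof of Proposition 1

Set

$$b=\Big\lceil\frac8\epsilon\Big\rceil,\qquad g=\Big\lceil\frac{32}\epsilon\ln\frac{8e}\epsilon\Big\rceil,\qquad\delta=\frac{\epsilon}{4gb},\qquad m=\Big\lfloor\frac n{tgb^2}\Big\rfloor,\qquad\beta=\frac\epsilon4 .$$

Note that $b=O(1/\epsilon)$ and $g=O(1/\epsilon^2)$. If $m=0$, then $\epsilon^4\sqrt{n/t}=O(1)$, and Equation 1 cannot hold when $c$ is small. So assume $m\ge1$.

Let $d=\lceil\sqrt{\delta m/3}\,\rceil-1$, and take $\mu_0,\mu_1$ from Lemma 2. Since $\delta m\ge\epsilon n/(8tg^2b^3)$, we have $d+1=\Omega(\epsilon^4\sqrt{n/t})$. For small enough $c$, Equation 1 therefore implies

$$\big(8(\operatorname{rank}(L)+1)/\beta\big)^3\le2^{d+1}.\tag{3}$$

**The distributions.** Arrange $gb^2mt$ of the items as follows. There are $g$ *groups*. Each group has $b$ *blocks*, each block has $m$ *cells*, each cell has $b$ *slots*, and each slot has $t$ items. Any remaining items are *padding*, and are always negative.

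We use only labels where exactly one slot of each cell is negative, and its other slots are positive. With $K=gbm$ cells, these labels form a set $\Omega\cong[b]^K$. All have $k=K(b-1)t$. Let $\bar q$ be uniform on $\Omega$. We write $\nu(f)$ for the integral of $f$ against a measure $\nu$. Norms of functions on $\Omega$ are taken with respect to $\bar q$.

Let $s$ specify a pair of *suspect* slots in each cell. Let $a\in[b]^g$ specify one *dirty* block in each group, with the other blocks being *clean*. Define $q_{s,a}$ by the following procedure.

1. Independently for each block, draw one bit $z_v$ for each of its cells $v$. The bits are jointly drawn from $\mu_1$ if the block is dirty, and from $\mu_0$ if it is clean.
2. Independently for each cell $v$, draw its negative slot. This is uniform on the two suspects if $z_v=0$, and uniform on all $b$ slots if $z_v=1$.

Define $q_{s,0}$ in the same way, with all blocks clean. Below, $s$ and $a$ are independent and uniform. For each $a$, we have $\mathbb E_s\,q_{s,a}=\bar q$.

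**A good ranking exists.** Rank first the items in non-suspect slots of clean blocks. There are $g(b-1)m(b-2)t=(1-2/b)k$ of them. They are all positive whenever all the bits in clean blocks are zero, which has probability at least $1-gb\delta$. Thus, for every $s$ and $a$,

$$R^*_{\rm ptop}(q_{s,a})\le2/b+gb\delta\le\epsilon/2.\tag{4}$$

**Rankings that do not depend on $a$ are bad.** We claim that for every $s$ and ranking $\sigma$,

$$\mathbb E_a\,\mathbb E_{\mathsf Y\sim q_{s,a}}\mathrm{Rec}_t(\sigma,\mathsf Y)\le\epsilon/4.\tag{5}$$

Let $S$ comprise the $\lceil\epsilon k/8\rceil$ highest ranked items that are not padding. If $S$ has at least $t$ negatives, then $\mathrm{Rec}_t\le(|S|-t)/k\le\epsilon/8$.

Each dirty block has a cell with $z_v=1$. Choose one such cell uniformly, and *mark* its negative slot. Since $a$ is uniform and $\mu_1$ is exchangeable, the marked slots are independent, and each is uniform on the $b^2m$ slots of its group.

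Let $X$ be the number of items of $S$ in marked slots, divided by $t$. This is a sum of independent $[0,1]$-valued variables, with

$$\mathbb EX=\frac{|S|}{tb^2m}\ge\frac{\epsilon g(b-1)}{8b}\ge\frac{\epsilon g}{16}.$$

Using $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb P(X<1)\le e\cdot\mathbb Ee^{-X}\le e^{1-\epsilon g/32}\le\epsilon/8 .$$

When $X\ge1$, the set $S$ has at least $t$ negatives. Equation 5 follows.

**A fixed statistic barely depends on $a$.** We claim that for every $a$ and $f\colon\Omega\to\mathbb R$,

$$\mathbb E_s\big(q_{s,a}(f)-q_{s,0}(f)\big)^2\le2^{-(d+1)}\|f\|_2^2.\tag{6}$$

For a single cell, consider two operators from functions of a slot to functions of a pair of slots. The operator $J$ returns the average over all slots, and $J+H$ returns the average over the pair. Then $H$ annihilates constants, and its outputs have mean zero. The average of two draws without replacement has at most half the variance of one draw. Hence $\|H\|^2\le1/2$, for the $L^2$ norms under the uniform measures.

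For a set $I$ of cells, let $H_I$ be the tensor product that applies $H$ on $I$ and $J$ elsewhere. Given the bits $z$, the conditional expectation of $f$ is obtained by applying $J+H$ where $z_v=0$, and $J$ where $z_v=1$. Expanding this product,

$$q_{s,a}(f)-q_{s,0}(f)=\sum_I\psi_I\cdot(H_If)(s),$$

where $\psi_I$ is the difference between the two probabilities that $z$ vanishes on $I$. We have $|\psi_I|\le1$. By Lemma 2 and the independence of blocks, $\psi_I=0$ for $|I|\le d$.

Let $f=\sum_If_I$ be the orthogonal Hoeffding decomposition, so that $f_I$ depends only on the cells in $I$ and has mean zero in each of them. Then $H_If=H_If_I$. The functions $H_If$ are also mutually orthogonal: for $v\in I\setminus I'$, the function $H_If$ has mean zero in $s_v$, while $H_{I'}f$ does not depend on $s_v$. The left side of Equation 6 is thus at most $\sum_{|I|>d}2^{-|I|}\|f_I\|_2^2$, which proves the claim.

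**Choosing $s$ and $a$.** Let $V$ be the space of functions on $\Omega$ spanned by the constant $1$ and all $L(u,\cdot)$, with the norm $\|\cdot\|_1$. Its dimension $r$ is at most $\operatorname{rank}(L)+1$. By Auerbach's lemma, $V$ has a basis $e_1,\dots,e_r$ with $\|e_i\|_1=1$, such that every $f=\sum_ic_ie_i$ has $\max_i|c_i|\le\|f\|_1$.

Let $\Lambda=8r/\beta$ and $W=\{y\in\Omega:\max_i|e_i(y)|\le\Lambda\}$. By Markov's inequality,

$$\mathbb E_{s,a}\,q_{s,a}(\Omega\setminus W)=\bar q(\Omega\setminus W)\le r/\Lambda=\beta/8 .$$

Define

$$\rho(s,a)=\sum_{i=1}^r\big|q_{s,a}(e_i\mathbf 1_W)-q_{s,0}(e_i\mathbf 1_W)\big| .$$

Since $\|e_i\mathbf 1_W\|_2^2\le\Lambda$, Equations 6 and 3 give

$$\mathbb E_{s,a}\,\rho(s,a)\le r\sqrt\Lambda\,2^{-(d+1)/2}\le\beta/8 .$$

For each $s$, let $\nu_s=q_{s,0}\mathbf 1_W+\beta\bar q$, and let $Z_s\le1+\beta$ be its total mass. Let $\hat\sigma_s$ be the output of the method on the risk function $R_L(\cdot\,;\nu_s/Z_s)$. Its law does not depend on $a$, so Equation 5 applies to it. By Markov's inequality, the three conditions

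$$q_{s,a}(\Omega\setminus W)<\beta,\qquad\rho(s,a)<\beta,\qquad\mathbb E_{\hat\sigma_s}\mathbb E_{\mathsf Y\sim q_{s,a}}\mathrm{Rec}_t(\hat\sigma_s,\mathsf Y)\le\epsilon/2\tag{7}$$

fail with probabilities at most $1/8$, $1/8$ and $1/2$. Fix a pair $(s,a)$ satisfying all three.

**Matching the risks exactly.** By the choice of basis, the functional

$$f\mapsto q_{s,a}(f\mathbf 1_W)-q_{s,0}(f\mathbf 1_W)$$

has norm at most $\rho(s,a)<\beta$ on $V$. By the Hahn–Banach theorem, it equals $f\mapsto\bar q(\chi f)$ on $V$, for some $\chi$ with $\|\chi\|_\infty<\beta$. The measure

$$\nu=q_{s,a}\mathbf 1_W+(\beta-\chi)\bar q$$

is strictly positive on $\Omega$, and satisfies $\nu(f)=\nu_s(f)$ for all $f\in V$. In particular, its mass is $Z_s$.

Put $q=\nu/Z_s$. Then $R_L(\cdot\,;q)=R_L(\cdot\,;\nu_s/Z_s)$, so the output of the method on $q$ has the law of $\hat\sigma_s$.

Both $q$ and $q_{s,a}$ dominate the measure $q_{s,a}\mathbf 1_W/(1+\beta)$, whose mass is at least $1-2\beta$. Their total variation distance is thus at most $2\beta=\epsilon/2$. Equations 4 and 7 now give the two stated bounds. Finally, $q$ has full support on $\Omega$, so every item is negative with nonzero probability. ∎

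### Proof of Proposition 2

We use two published results. Disjointness of two subsets of an $m$-element set has a bounded-error quantum protocol using $O(\sqrt m)$ qubits and no prior entanglement (Aaronson and Ambainis, 2005). The matrix of acceptance probabilities of such a protocol with $Q$ qubits has rank $2^{O(Q)}$ (Buhrman and de Wolf, 2001). Repeating the protocol and taking a majority, for $\gamma\le1/3$ the disjointness matrix is entrywise within $\gamma$ of a $[0,1]$-valued matrix of rank $\exp(O(\sqrt m\log(1/\gamma)))$.

Let $\gamma=\epsilon/3$, $m=\lceil(n/t)\ln(4/\gamma)\rceil$ and $N=\lceil2n/\gamma\rceil$. Form independent sets $T_1,\dots,T_N$, each from $m$ uniform draws from $[n]$. A fixed set of at least $t$ items misses each $T_l$ with probability at most $\gamma/4$. By Chernoff's bound, it misses more than $\gamma N$ of them with probability at most $(e/4)^{\gamma N}<2^{-n}$. We may thus fix the $T_l$ so that this happens for no such set.

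For $S,Z\subseteq[n]$, let $A_l(S,Z)$ be the above approximation to the indicator that $S\cap T_l$ and $Z\cap T_l$ are disjoint. Let $A=\frac1N\sum_lA_l$. Then $A$ takes values in $[0,1]$. It is at least $1-\gamma$ when $S\cap Z=\emptyset$, and at most $2\gamma$ when $|S\cap Z|\ge t$.

Let $S_i(\sigma)$ be the set of items that a ranking $\sigma$ places above $i$, and define

$$\Gamma(\sigma,y)=\frac1k\sum_{i\in y}A\big(S_i(\sigma),[n]\setminus y\big).$$

Then $\mathrm{Rec}_1-\gamma\le\Gamma\le\mathrm{Rec}_t+2\gamma$. The functions $\Gamma(\sigma,\cdot)$ span a space of dimension $D\le n\operatorname{rank}(A)$.

Following Ramaswamy et al (2013), collect a basis of this space into $\Psi\colon\mathcal Y\to\mathbb R^D$, and let $L(u,y)=\|u-\Psi(y)\|_2^2$. This is convex, and its rank is at most

$$D+2\le nN\exp\big(O(\sqrt m\log(1/\gamma))\big)+2,$$

which is within the stated bound. The minimiser $\mathbb E\,\Psi(\mathsf Y)$ of its risk determines $\mathbb E\,\Gamma(\sigma,\mathsf Y)$ for every $\sigma$. Let $\hat\sigma$ maximise this quantity. Then

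$$\mathbb E\,\mathrm{Rec}_t(\hat\sigma,\mathsf Y)\ge\max_\sigma\mathbb E\,\Gamma(\sigma,\mathsf Y)-2\gamma\ge1-R^*_{\rm ptop}(q)-3\gamma.\qquad∎$$

### Proof of Proposition 3

Let $m=\lfloor\log_2(n-1)\rfloor\ge2$. Give probability $1/(m+2)$ to each label $y_l=\{1,\dots,2^l\}$ for $l\in[m]$, and probability $2/(m+2)$ to the label $\{n\}$. The ranking $1,2,\dots,n$ has risk $2/(m+2)\le2/\log_2n$.

We claim that every $S\subseteq[n]$ satisfies

$$(m+2)\,\mathbb E\frac{|S\cap\mathsf Y|}{|\mathsf Y|}\le(m+2)\,\mathbb P(S\not\subseteq\mathsf Y).\tag{8}$$

This is clear for $S=\emptyset$. For $S=\{n\}$, it reads $2\le m$. For any other $S\not\subseteq y_m$, the right side is $m+2$. In the remaining case, let $l$ be the least index with $S\subseteq y_l$. The right side is $(l-1)+2$, and the left side is at most $(l-1)+\sum_{j\ge0}2^{-j}$. This proves the claim.

Apply Equation 8 to $S=\{i:u_i>\theta\}$, and integrate over $\theta\in\mathbb R$. We obtain

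$$\mathbb E\Big[\frac1{|\mathsf Y|}\sum_{i\in\mathsf Y}u_i-\max_{j\notin\mathsf Y}u_j\Big]\le0 .$$

By Jensen's inequality and the monotonicity of $\phi$, every $u$ has $L_\phi$-risk at least $\phi(0)$. This is the risk of the constant scorer. ∎

### Proof of Lemma 1

For $\tau\in[0,\frac1{12}]$, let $u_i(\tau)$ be the point of $[u_i-\tau,u_i+\tau]$ closest to $w_i$. Each score thus moves towards its target at unit speed, and stops on arrival.

Fix $y$. Write $h_i=u_i(\tau)+k$ for the heights and $h_i^*=w_i+k$ for their targets. Let

$$F=\max_{A\subseteq y}\Big\{\frac{|A|(|A|+1)}6-\sum_{i\in A}h_i\Big\},\qquad x=\max_{j\notin y}h_j,$$

so that $k\,L_{\rm lad}(u(\tau),y)=F+[x]_+^2$.

The functions $h_i$, $F$ and $x$ of $\tau$ are continuous and piecewise linear. Fix an interior $\tau$ outside their finitely many breakpoints. The derivative of each maximum is then that of any branch attaining it. Let $A$ attain the maximum in $F$, and put $m=|A|$.

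**The targets.** Let $e=k\,\ell(\sigma,y)$. The first $k-e$ items of $\sigma$ are positive, and have targets $k,k-1,\dots,e+1$. All other items have targets at most $e$. Hence:

(a) every negative has $h_j^*\le e$;

(b) for any $\theta\ge0$, at most $\max(e,\theta)$ positives have $h_i^*\le\theta$.

**The errors of $u$.** Let $B=\{i\in y:u_i\le\max_{j\notin y}u_j\}$, so that $|B|=k\,\ell(u,y)$. No score has moved by more than $1/12$, so $h_i\le x+\frac16$ for $i\in B$.

Let $a=|B\setminus A|$. Adding $B\setminus A$ to $A$ cannot increase the maximand in $F$, and so

$$\frac{a(2m+a+1)}6\le\sum_{i\in B\setminus A}h_i\le a\Big(x+\frac16\Big).$$

Either $a=0$ or $a\le6x$. In both cases,

$$|B|\le m+6[x]_+.\tag{9}$$

**The first term.** Removing an item from $A$ cannot increase the maximand, so $h_i\le m/3$ for all $i\in A$. Every $i\in A$ with $h_i^*>m/3$ is therefore rising at unit speed.

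Let $\kappa$ be the number of other items in $A$. By (b), either $\kappa\le m/3$ or $\kappa\le\min(m,e)$. In both cases, $\kappa\le m/3+2e/3$. These items fall at no more than unit speed, and so

$$\frac{dF}{d\tau}\le-(m-\kappa)+\kappa\le-\frac m3+\frac{4e}3.\tag{10}$$

**The second term.** If $x>e$, then by (a) every highest negative is falling, and the derivative of $[x]_+^2$ is $-2[x]_+$. If $x\le e$, the derivative is at most $2[x]_+\le4e-2[x]_+$. In both cases,

$$\frac{d[x]_+^2}{d\tau}\le-2[x]_++4e.\tag{11}$$

**Final bound.** Adding Equations 10 and 11, and using Equation 9,

$$k\,\frac{d}{d\tau}L_{\rm lad}(u(\tau),y)\le\frac{16e-(m+6[x]_+)}3\le\frac{16e-|B|}3 .$$

Integrating over $[0,\frac1{12}]$ and dividing by $k$,

$$L_{\rm lad}(u',y)-L_{\rm lad}(u,y)\le\frac{16\,\ell(\sigma,y)-\ell(u,y)}{36}.\qquad∎$$

### Proof of Proposition 4

Apply Lemma 1 with a ranking $\sigma$ that attains $R^*_{\rm ptop}(q)$. Take expectations over $\mathsf Y\sim q$, and use $R_{\rm lad}(u';q)\ge\inf_vR_{\rm lad}(v;q)$. ∎

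### Proof of Corollary 1

Take $t=1$ and $\epsilon=n^{-1/20}$. Then $\epsilon^4\sqrt n=n^{3/10}$, so Equation 1 holds for large $n$. Apply Proposition 4 to the distribution given by Proposition 1. ∎

### Proof of Proposition 5

We first check that clipping the scores to $[-n,0]$ does not increase $L_{\rm lad}$.

Raising scores to $-n$ cannot increase the first term of Equation 2. It leaves their heights negative, so the second term is unchanged.

Lowering scores to $0$ cannot increase the second term. The lowered items then have height $k$. As in the proof of Lemma 1, a maximising set $A$ contains only items of height at most $|A|/3<k$. It thus contains no lowered item, and the first term has not increased either.

The box $[-n,0]^n$ therefore contains a minimiser of $R_{\rm lad}$ over $\mathbb R^n$. Its diameter is $n^{3/2}$. On the box, all heights are at most $k$, so the two terms of Equation 2 have subgradients of Euclidean norm at most $1$ and $2$ respectively.

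For a convex problem with diameter $B$ and stochastic subgradients of norm at most $G$, projected descent with step size $B/(G\sqrt N)$ has expected excess risk at most $BG/\sqrt N$ at its average iterate (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Here, this is $3n^{3/2}/\sqrt N$. Proposition 4 completes the proof. ∎
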